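# Sketching PMI Matrices: Tight Space Bounds for Every Word Frequency Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text over $n$ words arrives as a stream, and we want to factorize its pointwise mutual information (PMI) matrix without storing the $n^2$ co-occurrence counts $A$. Liang, Song, Wang, Yang and Yang sketched entrywise transformed matrices with this application in mind, and later work reached one pass and nearly linear space for $\log(|A|+1)$. Can the same be done for the PMI matrix itself?

We show that it cannot, even with additive Frobenius error and insertions only. Consider worst-case streams of polynomial length whose word frequencies obey Zipf's law, a fixed rank $k\ge2$, and a small constant error. The smoothed PMI matrix used by Liang et al. takes $\widetilde\Theta(n^{5/3})$ bits to factorize in one pass, and their one-pass matrix product guarantee takes $\widetilde\Theta(n^{3/2})$ bits. For the positive PMI matrix, even extra passes do not restore linear space. It takes $\widetilde\Theta(n^2)$ bits in one pass and $\widetilde\Theta(n^{3/2})$ bits in any number of passes from three to polylogarithmic. With inverse polylogarithmic error, we give explicit formulas for these complexities that are tight, up to polylogarithmic factors, for every frequency profile.

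## 1 Introduction

Many word embeddings are low rank factorizations of a matrix that is too large to store. One scans a corpus, records in $A_{ij}$ how often words $i$ and $j$ occur together, and transforms the counts. Liang et al. [LSW+20] asked whether memory nearly linear in the vocabulary size $n$ is enough. For $f(x)=\log(|x|+1)$ they gave a one-pass sketch for products $f(A)B$ and a multi-pass algorithm for low rank approximation of $f(A)$. They left one-pass low rank approximation open, and Jiang et al. [JLS+21] solved it with additive error $\epsilon\|f(A)\|_F^2$.

The matrix that motivates this work, however, does not have the form $f(A)$. Let
$$N_i=\sum_jA_{ij},\qquad N=\sum_iN_i,\qquad R_{ij}=\frac{A_{ij}N}{N_iN_j}.$$
The *smoothed*, *positive* and *shifted positive* PMI matrices are
$$M_{ij}=\ln(1+R_{ij}),\qquad P_{ij}=\ln\max\{1,R_{ij}\},\qquad P^{\kappa}_{ij}=\ln\max\{1,R_{ij}/\kappa\},$$
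where $\kappa\ge2$ is a fixed integer. The Wikipedia experiment in [LSW+20] factorizes $M$, with a few columns reweighted, and treats the word counts as available. The matrices $P$ and $P^\kappa$ are those studied by Levy and Goldberg [LG14], whom we follow in defining $N_i$ as a row sum.

Two difficulties are absent from the existing theory. The normalization is known only when the stream ends, and the truncation in $P$ lets large deviations of the counts leave almost no trace in the target matrix. We determine what each difficulty costs. Let $w_1\le\dots\le w_n$ be proportional to the sorted word frequencies, and define
$$h_r=\max\{h\in[n]: (w_{n+1-h}/w_1)^r\ge h\},\qquad S=\max_{b\in[n]}\min\Big\{b^2,\ \frac{\sqrt b\,\|w\|_2}{w_b}\Big\}.$$
Thus $h_r$ is an h-index: $h_r$ words are at least $h_r^{1/r}$ times as frequent as the rarest word. Our contributions are as follows.

- For $M$, the unknown normalization multiplies the one-pass space by $h_1$ for matrix products and by $h_2$ for low rank approximation.
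- For $P$, every $p$-pass algorithm needs $\Omega(S/p)$ bits, even if it is told all word counts in advance. Three passes and $\widetilde O(S)$ bits suffice. For $P^\kappa$ the lower bound rises to $\Omega(n^2/p)$.

| Task | Passes | Space for profile $w$ | Zipf's law |
|---|---|---|---|
| Product with $M$ | 1 | $nh_1$ | $n^{3/2}$ |
| Low rank approximation of $M$ | 1 | $nh_2$ | $n^{5/3}$ |
| Either task for $M$ | $\ge2$ | $n$ | $n$ |
| Low rank approximation of $P$ | 1 | $n^2$ | $n^2$ |
| Low rank approximation of $P$ | $\ge3$ | $S$ | $n^{3/2}$ |
| Low rank approximation of $P^\kappa$ | $\ge1$ | $n^2$ | $n^2$ |

Each entry is both an upper and a lower bound, up to polylogarithmic factors. The table assumes worst-case streams of polynomial length, at most polylogarithmically many passes, fixed $k\ge2$, and $\epsilon=c/\log^2n$ for a small constant $c$. A small constant $\epsilon$ suffices in the last column and in the last three rows.

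**Road Map.** Section 2 discusses earlier work and Section 3 defines the problems. Section 4 treats matrix products and Section 5 treats low rank approximation. The appendix contains complete proofs.

## 2 Related Work

The closest works are [LSW+20] and [JLS+21]. Both analyze a fixed function of the streamed entries. Once the word counts are known, $M$ is such a function of a rescaled stream, so our two-pass upper bounds for $M$ are essentially theirs. We include those bounds for comparison.

Woodruff and Zhong [WZ16] give distributed additive-error algorithms for a class of transformations. They also prove communication lower bounds, but for relative error. Sarlós et al. [SSWZ23] prove conditional time lower bounds for transformed matrix products. To our knowledge, no superlinear space lower bound was known for additive-error factorization of a PMI matrix at constant rank and accuracy.

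Van Durme and Lall [VL09] study streaming PMI scores and show that perfect online computation is impractical. Indyk and McGregor [IM08] compare a streamed distribution with the product of its marginals. Braverman, Krauthgamer and Yang [BKY18] estimate norms on a subset of coordinates chosen after the stream, a problem related to late normalization. One-pass variants of word2vec appear in [KK17, MDVL17], without worst-case factorization guarantees.

Our tools are standard: CountSketch [CCF04], subsampling and precision sampling [IW05, AKO11], and column sampling [FKV04, DKM06]. Reducing indexing or disjointness to low rank approximation is also an established approach [CW09, WZ16]. The new ingredients are the hard instances with exactly prescribed marginals and the matching inequalities in Lemmas B.1 and C.1.

## 3 Preliminaries

**Notation.** We write $X_{i*}$ and $X_{*j}$ for rows and columns, $[X]_k$ for a best rank-$k$ approximation, and $\|X\|_1$ for the sum of the absolute values of the entries. A graph is identified with its adjacency matrix. The notation $\widetilde O$ hides powers of $\log n$, and $n$ is sufficiently large throughout.

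**Problem Definition.** A *profile* is a sequence of positive integers $w_1\le\dots\le w_n$ with sum $W\le\operatorname{poly}(n)$. Each stream item $\{i,j\}$, where $i=j$ is allowed, increments the entry $A_{ij}=A_{ji}$. The stream *has profile $w$* if the final vector $(N_i)$ is proportional to a permutation of $w$.

An algorithm knows $w$ but not the permutation. It must succeed with probability $2/3$ on every such stream with $N\le W^7$, and it computes its output from its final memory state. Our upper bounds allow any polynomial length, and we treat their final SVD as exact.

Put $\Lambda=\lceil\log_2(1+W)\rceil=\Theta(\log n)$. Since $R_{ij}\le N/N_j\le W$, all entries of $M$, $P$ and $P^\kappa$ lie in $[0,\Lambda]$. Below, $0<\epsilon<1$ and $k\le n$.

**Problem 3.1** (matrix product, as in [LSW+20]). Given free access to $B\in\{-1,0,1\}^{n\times k}$, output $\widehat Z$ such that $|\widehat Z_{il}-(MB)_{il}|\le\epsilon\|M_{i*}\|_1$ for all $i,l$.

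**Problem 3.2** (low rank approximation, as in [JLS+21]). For a target $X\in\{M,P,P^\kappa\}$, output $L\in\mathbb R^{n\times k}$ with orthonormal columns such that
$$\|X-LL^\top X\|_F^2\le\|X-[X]_k\|_F^2+\epsilon\|X\|_F^2.$$

The *Zipf profile* with fixed exponent $z>0$ is $w_{n+1-j}=\lfloor(n/j)^z\rfloor$, and Zipf's law is the case $z=1$. Solving $(n/h)^{rz}=h$ gives $h_r=\Theta(n^{rz/(rz+1)})$. The maximum defining $S$ is attained up to a constant at $b=\lceil n/2\rceil$, so
$$S=\widetilde\Theta\big(n^{\min\{2,\max\{1,\,z+1/2\}\}}\big).$$

**Remark 3.3.** The additive term in [LSW+20] is a multiple of $\|M\|_{1,2}^2=\sum_j\|M_{*j}\|_1^2$. We use the Frobenius norm because the larger term is vacuous for smoothed PMI. By symmetry and nonnegativity,
$$\|M\|_2^4\le\|M^2\|_F^2\le\max_{i,j}(M^2)_{ij}\sum_{i,j}(M^2)_{ij}\le\Lambda\|M\|_{1,2}^3.$$
Each column of $R$ has weighted mean 1, so $\|M\|_{1,2}\ge\sqrt n\ln2$. Hence every $L$ has excess error at most $k\|M\|_2^2=O(k\sqrt\Lambda\,n^{-1/4})\|M\|_{1,2}^2$.

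## 4 Sketch for PMI-Matrix Product

Suppose we hash a row of $A$ and normalize afterwards. A frequent word can have a large count and a tiny value in $M$, and its count obscures the rare words in its bucket. However, only $h_1$ words are more than $2h_1$ times as frequent as the rarest word. A sketch with $\widetilde O(h_1)$ buckets isolates these words and absorbs the noise from the rest.

This overhead is unavoidable. The first part of a stream can store independent data in about $h_1$ columns. The second part then makes all but one of the corresponding words frequent, which shrinks their columns of $R$ by a factor of at least $h_1$. The surviving column can be read from a product, so the algorithm must have remembered all of them.

**Theorem 4.1** (matrix product). There is an absolute constant $c_0>0$ such that the following hold for every profile.

(a) Problem 3.1 can be solved in one pass with $\widetilde O(nh_1/\epsilon^3)$ bits, and in two passes with $\widetilde O(n/\epsilon^3)$ bits.

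(b) Let $b\le\Lambda$ be a positive integer with $w_b\le2w_1$, and let $\epsilon\le c_0b/\Lambda$. Already for $k=1$, one pass requires $\Omega(nh_1/b)$ bits, and any number of passes requires $\Omega(n)$ bits.

The choice $b=1$ is always allowed. For Zipf profiles one can take $b=\Lambda$, which gives constant $\epsilon$. The proof is in Appendix B.

## 5 Application to Low Rank Approximation

### 5.1 Smoothed PMI

The same sketch can recover noisy columns sampled according to their squared norms. Errors now add in squares, so $h_2$ replaces $h_1$ in both the algorithm and the hard instance.

**Theorem 5.1** (smoothed PMI). There is an absolute constant $c_0>0$ such that the following hold for every profile.

(a) Problem 3.2 for $M$ can be solved in one pass with $\widetilde O(nh_2k^2/\epsilon^4)$ bits, and in two passes with $\widetilde O(nk^2/\epsilon^4)$ bits.

(b) Let $2\le k\le n^{1/3}$, let $b\le\Lambda^2$ be a positive integer with $w_b\le2w_1$, and let $\epsilon\le c_0b/\Lambda^2$. One pass requires $\Omega(nh_2/b)$ bits, and any number of passes requires $\Omega(n)$ bits.

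Under Zipf's law, part (b) gives $\Omega(n^{5/3}/\log^2n)$ bits at constant $\epsilon$, on streams of length $O(n^2\log^2n)$. The proof is in Appendix B.

### 5.2 Positive PMI

Let $E=R-\mathbf1\mathbf1^\top$. The matrix $P$ discards the negative entries of $E$, so they can hide a single positive entry from a small sketch. There is one constraint: the definition of the marginals forces
$$\sum_jN_jE_{ij}=0\quad\text{for every }i.\tag{1}$$
Negative entries must therefore be paid for by positive ones, which $P$ does see. Payment is cheapest when the negative entries involve rare words and the positive entries involve frequent words. Up to logarithmic factors, $S$ is the number of unit negative entries that can be bought at constant cost in $\|P\|_F$.

For the lower bound, we place a disjointness instance of size $\Theta(S)$ on rare words and project it orthogonally onto the constraint (1). Projection is linear, so each player can apply it separately. For the upper bound, we show that no corpus hides much more than this, and run the following algorithm.

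> **Algorithm 1** (low rank approximation of $P$)
>
> 1. In the first pass, compute the word counts.
> 2. In the second pass, keep CountSketches of $E$ on randomly subsampled rows and columns. Use them to find a short list that contains a squared-norm sample of the columns of $P$.
> 3. In the third pass, store the listed columns. Return the top $k$ left singular vectors of the rescaled sample.

**Theorem 5.2** (positive PMI). There is an absolute constant $c_0>0$ such that the following hold for every profile.

(a) Problem 3.2 for $P$ can be solved in three passes with $\widetilde O(Sk/\epsilon^2)$ bits. Two passes suffice if the word counts are given.

(b) If $2\le k\le n^{1/3}$ and $\epsilon\le c_0$, then $p$ passes require $\Omega(S/p)$ bits.

(c) Under the same conditions, one pass requires $\Omega(n^2/\Lambda^2)$ bits.

Both lower bounds hold even if the word counts are given.

Shifting the threshold makes small positive entries invisible as well. The constraint (1) can then be satisfied at no cost.

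**Theorem 5.3** (shifted positive PMI). Fix an integer $\kappa\ge2$. For every profile, $2\le k\le n^{1/3}$ and $\epsilon\le c_0$, solving Problem 3.2 for $P^\kappa$ in $p$ passes requires $\Omega(n^2/p)$ bits, even if the word counts are given.

Both theorems are proved in Appendix C.

## 6 Conclusions

The nearly linear space bounds known for $\log(|A|+1)$ extend to smoothed PMI after a counting pass. Under Zipf's law they fail without that pass, and they fail for positive PMI with any polylogarithmic number of passes.

These are worst-case results. The one-pass instances use an adversarial order, and the multi-pass instances are close to statistical independence. We leave open the two-pass complexity for $P$ with unknown counts, low rank approximation with $k=1$, and the optimal dependence on $k$ and $\epsilon$.

## Appendix A: Preliminaries

In the upper bounds we assume $\epsilon\ge1/n$, since otherwise the stated space is enough to store $A$. "With high probability" means with failure probability $n^{-C}$ for any desired constant $C$.

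### A.1 Sketching and sampling

For $y\in\mathbb R^D$ with $D\le n^2$, let $y_{-K}$ be $y$ with its $K$ largest magnitudes set to zero. CountSketch [CCF04] is a linear sketch with $O(K\log n)$ counters. With high probability it returns $\widehat y$ such that $\|\widehat y-y\|_\infty\le\|y_{-2K}\|_2/\sqrt K$. Every vector $v$ satisfies $\|v_{-K}\|_2\le\|v\|_1/\sqrt K$. So whenever $y=y^0+y^1+y^2$ and $y^0$ has at most $K$ nonzero entries,
$$\|\widehat y-y\|_\infty\le\|y^1\|_1/K+\|y^2\|_2/\sqrt K.\tag{2}$$

A *level vector* $u$ has $n$ independent coordinates in $\{1,\frac12,\dots,2^{-\Lambda}\}$, with $\Pr[u_j\le2^{-\ell}]=2^{-\ell}$ for $0\le\ell\le\Lambda$. It takes $\widetilde O(n)$ bits to store. Write $\Omega_\ell(u)=\{j:u_j\le2^{-\ell}\}$, and note that $2^{-\Lambda}\le1/n$.

**Lemma A.1.** Let $z\in\mathbb R^n_{\ge0}$ have sum $\zeta$.

(i) With probability at least $0.99$, $\sum_{j\in\Omega_\ell(u)}z_j\le200\Lambda2^{-\ell}\zeta$ for all $\ell$.

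(ii) With probability at least $0.98$, $\zeta/100\le\max_jz_j/u_j\le100\zeta$.

*Proof.* Assume $\zeta>0$. Part (i) is Markov's inequality and a union bound. Since $\Pr[u_j\le x]\le x$, the upper bound in (ii) fails with probability at most $0.01$. Coordinates with $z_j\ge\zeta/(2n)$ carry at least half of $\zeta$. Each of them satisfies $z_j/u_j\ge\zeta/100$ with probability at least $\min\{1,50z_j/\zeta\}$. The lower bound therefore fails with probability at most $e^{-25}$. ∎

**Lemma A.2** (column sampling, cf. [FKV04, DKM06]). Let $F=\|X\|_F^2>0$ and $t=\lceil4000k/\epsilon^2\rceil$. Keep each column $j$ independently with a positive probability $\pi_j\ge\min\{1,t\|X_{*j}\|_2^2/F\}$. Let $Y$ consist of the kept columns, rescaled to $X_{*j}/\sqrt{\pi_j}$. With probability at least $0.98$, the top $k$ eigenvectors of $\widehat Y\widehat Y^\top$ solve Problem 3.2 for every $\widehat Y$ with $\|\widehat Y-Y\|_F^2\le F/t$.

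*Proof.* We have $\mathbb E\|Y\|_F^2=F$ and
$$\mathbb E\|YY^\top-XX^\top\|_F^2=\sum_j(\pi_j^{-1}-1)\|X_{*j}\|_2^4\le F^2/t.$$
With probability $0.98$, neither quantity exceeds 100 times its bound. Then $\Delta=\widehat Y\widehat Y^\top-XX^\top$ satisfies $\|\Delta\|_F\le31F/\sqrt t$. Every rank-$k$ orthogonal projection $Q$ has $|\operatorname{tr}(Q\Delta)|\le\sqrt k\|\Delta\|_F$. Optimizing for $\widehat Y$ instead of $X$ thus loses at most $62F\sqrt{k/t}\le\epsilon F$. ∎

### A.2 Tools for lower bounds

**Lemma A.3** (planted pair). Let $X_0=\sigma(uv^\top+vu^\top)$, where $\sigma>0$ and $u,v$ are orthonormal. Let $k\ge2$, and suppose that $\|[X-X_0]_k\|_F$ and $\sqrt\epsilon\|X\|_F$ are both at most $10^{-3}\sigma$. Then every solution $L$ of Problem 3.2 satisfies $\|L^\top u\|_2^2\ge0.99$.

*Proof.* The function $\|[Z]_k\|_F=\max_L\|L^\top Z\|_F$ is a norm. Hence
$$\|L^\top X_0\|_F\ge\|[X]_k\|_F-\sqrt\epsilon\|X\|_F-10^{-3}\sigma\ge(\sqrt2-0.003)\sigma.$$
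Also $\|L^\top X_0\|_F^2=\sigma^2(\|L^\top u\|_2^2+\|L^\top v\|_2^2)\le\sigma^2(\|L^\top u\|_2^2+1)$. Combining the two gives the claim. ∎

For even $a=\Theta(n)$, greedy selection gives a code $\mathcal C\subseteq\{0,1\}^a$ of size $2^{\Omega(n)}$, with all weights equal to $a/2$ and all Hamming distances at least $a/4$. We pad codewords with zeros to length $n$.

**Lemma A.4** (indexing). Let $k\le n^{1/3}$. Alice holds independent uniform $x_1,\dots,x_g\in\mathcal C$ and sends Bob $s$ bits. Suppose that for each $q\in[g]$, with probability $2/3$, Bob finds an orthonormal $L\in\mathbb R^{n\times k}$ with $\|L^\top x_q\|_2^2\ge0.99\|x_q\|_2^2$. Then $s=\Omega(gn)$.

*Proof.* Normalized codewords are at least $1/\sqrt2$ apart. Those within distance $0.1$ of the span of $L$ have projections at least $1/2$ apart in a $k$-dimensional unit ball. There are at most $5^k$ of them by a volume bound. By Fano's inequality, conditioned on the shared randomness, the message carries at least
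$$\tfrac23\log_2|\mathcal C|-k\log_25-1=\Omega(n)$$
bits of information about each $x_q$. Since the $x_q$ are independent, these amounts sum to at most $s$. ∎

We repeatedly use the following immediate fact. Suppose $f$ is a permutation of $w$ and the row sums are $N_i=\Gamma Wf_i$. Then the stream has profile $w$, and
$$N=\Gamma W^2,\qquad R_{ij}=A_{ij}/(\Gamma f_if_j).\tag{3}$$

## Appendix B: Proofs for Smoothed PMI

Let $r=1$ for matrix products and $r=2$ for low rank approximation. Write $h=h_r$.

### B.1 Estimating entries and row norms

**Lemma B.1.** Fix $\Omega\subseteq[n]$ and $\gamma\in(0,1)$. One pass and $\widetilde O(nh/\gamma)$ bits give, with high probability, nonnegative estimates satisfying
$$|\widehat M_{ij}-M_{ij}|^r\le\gamma\sum_{j'\in\Omega}M_{ij'}^r\qquad(i\in[n],\ j\in\Omega).$$
If the word counts are known in advance, $\widetilde O(n/\gamma)$ bits suffice.

*Proof.* Maintain all word counts. For each $i$, sketch $y=(A_{ij})_{j\in\Omega}$ with $K=\lceil(8h+3\Lambda^r)/\gamma\rceil$. Let $\widehat R_{ij}$ be $\widehat y_jN/(N_iN_j)$ clipped to $[0,W]$, and put $\widehat M_{ij}=\ln(1+\widehat R_{ij})$.

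Let $\mu=\sum_{j\in\Omega}M_{ij}^r$. The error never exceeds $\Lambda$, so we may assume $\gamma\mu<\Lambda^r$. Set aside the $h$ most frequent words and the coordinates with $R_{ij}>1$. The latter number at most $\mu/(\ln2)^r\le3\Lambda^r/\gamma$, so at most $K$ coordinates are set aside.

Every remaining $j$ has $R_{ij}\le2M_{ij}$. By maximality of $h$, it also has $N_j^r\le2hN_{\min}^r$, where $N_{\min}=\min_jN_j$. The remaining vector $y'$ therefore satisfies
$$\|y'\|_r^r\le8h\mu\,(N_iN_{\min}/N)^r.$$
By (2), $\|\widehat y-y\|_\infty^r\le\|y'\|_r^r/K$. Hence $|\widehat R_{ij}-R_{ij}|^r\le8h\mu/K\le\gamma\mu$ for all $j\in\Omega$. The claim follows because $\ln(1+x)$ is 1-Lipschitz on $x\ge0$.

With known counts, sketch $y_j=A_{ij}\lceil N/N_j\rceil$ instead. This equals $N_iR_{ij}$ times a known factor in $[1,2]$. After setting aside the coordinates with $R_{ij}>1$, we have $\|y'\|_r^r\le16N_i^r\mu$. The argument then works with 2 in place of $h$. ∎

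**Lemma B.2.** Let $\mu_i=\|M_{i*}\|_r^r$. One pass and $\widetilde O(nh)$ bits give, with high probability, estimates $\widehat\mu_i\in[\mu_i,C_1\mu_i]$ for all $i$, where $C_1$ is an absolute constant. With known counts, $\widetilde O(n)$ bits suffice.

*Proof.* Draw a level vector $u$ and apply Lemma B.1 to every $\Omega_\ell(u)$. When $u_j=2^{-\ell}$, take $\widehat M_{ij}$ from level $\ell$. Fix $i$. On the event of Lemma A.1(i),
$$\Big|\max_j\widehat M_{ij}u_j^{-1/r}-\max_jM_{ij}u_j^{-1/r}\Big|\le(200\Lambda\gamma\mu_i)^{1/r}.$$
Take $\gamma$ to be a small constant times $1/\Lambda$. By Lemma A.1(ii), the first maximum is $\Theta(\mu_i^{1/r})$ with probability at least $0.96$. Take the median of $O(\log n)$ independent repetitions, raise it to the power $r$, and rescale. ∎

### B.2 Upper bounds

Both algorithms run Lemma B.2. In the same pass, they run Lemma B.1 on all sets $\Omega_\ell=\Omega_\ell(u)$ for an independent level vector $u$. We condition on correct estimates $\widehat\mu_i$. The two-pass bounds follow by computing the word counts first.

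*Proof of Theorem 4.1(a).* Fix a row $x=M_{i*}$, put $\mu=\mu_i$, and fix $T\subseteq[n]$. It suffices to estimate $\sum_{j\in T}x_j$ within $\epsilon\mu/2$ with probability $0.9$. We can then take medians of $O(\log n)$ repetitions and apply the result to the positive and negative supports of each column of $B$.

Let $\tau=c\epsilon^2\widehat\mu_i/\Lambda$ for a small constant $c$. Define the nondecreasing functions
$$\phi_0(z)=(z-\tau)_+,\qquad\phi_\ell(z)=\min\{(z-2^{-\ell}\tau)_+,\,2^{-\ell}\tau\}\quad(1\le\ell\le\Lambda).$$
They sum to $(z-2^{-\Lambda}\tau)_+$. Put
$$\Phi(x)=\sum_{\ell=0}^\Lambda2^\ell\sum_{j\in T\cap\Omega_\ell}\phi_\ell(x_j).$$
The mean of $\Phi(x)$ is within $\tau$ of $\sum_{j\in T}x_j$. Different coordinates contribute independently. The random part of the contribution of $j$ lies in $[0,\Lambda\tau]$ and has mean at most $x_j$. Thus $\operatorname{Var}\Phi(x)\le\Lambda\tau\mu$.

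Let $\alpha=\epsilon/10$. Apply these bounds and Chebyshev's inequality to $(1\pm\alpha)x$. For small $c$, both values $\Phi((1\pm\alpha)x)$ are within $\epsilon\mu/2$ of the target with probability at least $0.98$.

The algorithm evaluates $\Phi$ using the level-$\ell$ estimate $\widehat x_j$ inside $\phi_\ell$. Take $\gamma$ to be a small constant times $\epsilon^3/\Lambda^2$. By Lemmas B.1 and A.1(i), with probability at least $0.98$ every level-$\ell$ error is at most $\alpha2^{-\ell}\tau/2$, for all $\ell$. There are two cases.

- If $x_j\ge2^{-\ell}\tau/2$, then $\widehat x_j$ lies between $(1-\alpha)x_j$ and $(1+\alpha)x_j$.
- Otherwise $\phi_\ell$ vanishes at all three of these numbers.

So the output lies between $\Phi((1-\alpha)x)$ and $\Phi((1+\alpha)x)$. The space is $\widetilde O(nh_1/\epsilon^3)$. ∎

*Proof of Theorem 5.1(a).* By symmetry, $\mu_j=\|M_{*j}\|_2^2$. Let $F=\sum_j\mu_j$ and take $t$ from Lemma A.2. Obtain $\pi_j$ by rounding $\min\{1,C_1t\widehat\mu_j/\sum_i\widehat\mu_i\}$ up to a value in $\{1,\frac12,\dots,2^{-\Lambda}\}$. These probabilities satisfy the hypothesis of Lemma A.2 and sum to $O(t)$.

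Keep column $j$ if $u_j\le\pi_j$. With probability $0.99$, only $O(t)$ columns are kept. Estimate a kept column from the level $\ell$ with $2^{-\ell}=\pi_j$. Summing Lemma B.1 over rows and applying Lemma A.1(i) to $(\mu_j)$ gives
$$\|\widehat M_{*j}-M_{*j}\|_2^2\le\gamma\sum_{j'\in\Omega_\ell}\mu_{j'}\le200\Lambda\gamma\pi_jF.$$
Hence $\|\widehat Y-Y\|_F^2=O(t\Lambda\gamma F)$. This is at most $F/t$ when $\gamma$ is a small constant times $1/(\Lambda t^2)$, so Lemma A.2 applies. The total failure probability is at most $0.04+o(1)$, and the space is $\widetilde O(nh_2t^2)$. ∎

### B.3 Lower bounds

*Proof of Theorems 4.1(b) and 5.1(b).* Put $c=10^{-8}$, $g=\max\{1,\lfloor ch/b\rfloor\}$ and $a=2\lfloor n/4\rfloor$. Choose disjoint sets of words $I,J_1,\dots,J_g$ with $|I|=a$ and $|J_q|=b$, and let $J=\bigcup_qJ_q$. Reserve for $J$ the weights $w_1,\dots,w_b$ and the $(g-1)b$ largest weights. Assign the remaining weights $f_i$ to the words outside $J$ in a fixed way.

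**Alice's stream.** Alice holds codewords $x_1,\dots,x_g$ supported on $I$. For $i\in I$ and $j\in J_q$ she inserts
$$A_{ij}=A_{ji}=f_iw_1x_q(i).$$
A row $i\in I$ now has sum at most $f_iw_1n\le Wf_i$, and a row in $J$ has sum at most $Ww_1$. She adds diagonal entries to make the row sums exactly $Wf_i$ outside $J$ and $Ww_1$ in $J$.

**Bob's stream.** Bob holds $q^*\in[g]$. He assigns $w_1,\dots,w_b$ to $J_{q^*}$ and the reserved large weights to the rest of $J$. Since $(g-1)b\le h$, each large weight is at least $h^{1/r}w_1$. He then adds $W(f_j-w_1)$ to $A_{jj}$ for each $j\in J$.

By (3), the stream has profile $w$, $N=W^2$, and $R_{ij}=x_q(i)w_1/f_j$ on $I\times J_q$. Write $x=x_{q^*}$. Let $y_j=\ln(1+w_1/f_j)\in[\ln\frac32,\ln2]$ on $J_{q^*}$, and let $y_j=0$ elsewhere. Then
$$M=xy^\top+yx^\top+H+D.$$
Here $D$ is diagonal with entries at most $\Lambda$. The matrix $H$ has entries in $[0,h^{-1/r}]$ and is supported on $I\times(J\setminus J_{q^*})$ and its transpose.

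**Products ($r=1$).** Take $B=\mathbf1_J$. For $i\in I$, the value $(MB)_i$ exceeds $x(i)\|y\|_1$ by a number between $0$ and $(g-1)b/h\le c$. We have $\|y\|_1\ge0.4b$, while the permitted error is at most $\epsilon(b+c+\Lambda)\le3c_0b$. For small $c_0$, Bob recovers $x$ exactly and takes $L=x/\|x\|_2$.

**Low rank approximation ($r=2$).** Put $\sigma=\|x\|_2\|y\|_2$, so that $\sigma^2\ge ab/13$. We have $\|H\|_F^2\le a(g-1)b/h\le ca$. For large $n$,
$$\|[H+D]_k\|_F\le\sqrt{ca}+\sqrt k\Lambda\le10^{-3}\sigma.$$
Also $\|M\|_F^2\le2\sigma^2+ca+n\Lambda^2=O(\sigma^2\Lambda^2/b)$. For small $c_0$, Lemma A.3 gives $\|L^\top x\|_2^2\ge0.99\|x\|_2^2$.

In both cases Alice sends the memory state, and Lemma A.4 gives $\Omega(gn)=\Omega(nh/b)$ bits.

For the multi-pass bound, use $g=1$. Bob's stream is then fixed, so Alice can run all passes herself and send the final state. This gives $\Omega(n)$. ∎

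## Appendix C: Proofs for Positive PMI

Label the words so that word $i$ has weight $w_i$. An algorithm can do this after one pass. The lower bounds use this fixed labeling and a fixed $N$, so they hold with known counts.

Put $F=\|P\|_F^2$. Taking $b=\lceil n/2\rceil$ and using $\|w\|_2\ge\sqrt{n/2}\,w_b$ shows that
$$S\ge n/2.\tag{4}$$

### C.1 How much the truncation can hide

**Lemma C.1.** The matrix $E=R-\mathbf1\mathbf1^\top$ splits as $E^0+E^1+E^2$, where $E^0$ has at most $S+3F$ nonzero entries and
$$\|E^1\|_1\le6S\sqrt{\Lambda F},\qquad\|E^2\|_F^2\le16SF.$$

*Proof.* At most $F/(\ln2)^2\le3F$ entries have $R_{ij}>2$. Call a word *large* if its row contains such an entry. Put these entries, and all entries with $i,j\le\sqrt S$, into $E^0$.

Put the remaining positive entries into $E^2$. They satisfy $E_{ij}\le2P_{ij}$, so they contribute at most $4F$ to $\|E^2\|_F^2$. Also put into $E^2$ the remaining negative entries in the row or column of a large word. They have magnitude at most 1, and by (4) they number at most $6nF\le12SF$.

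The remaining entries form a symmetric nonpositive matrix $E^1$. If $i$ is not large, then (1) and Cauchy–Schwarz give
$$\sum_jw_j|E^1_{ij}|\le\sum_jw_j(E_{ij})_+\le2\|w\|_2\|P_{i*}\|_2.$$
Suppose $E^1_{ij}\ne0$ and $i\le j$. Then $j^2>S$, so the definition of $S$ forces $\sqrt j\,\|w\|_2/w_j\le S$. In particular $w_j\ge\sqrt i\,\|w\|_2/S$. Therefore
$$\|E^1\|_1\le2\sum_i\sum_{j\ge i}|E^1_{ij}|\le4S\sum_i\frac{\|P_{i*}\|_2}{\sqrt i}\le4S\sqrt{F(1+\ln n)}\le6S\sqrt{\Lambda F},$$
where the third step is Cauchy–Schwarz. ∎

### C.2 Upper bound

If $F=0$, every output is correct, so assume $F>0$.

**Lemma C.2.** Suppose the word counts are known, and let $1/\operatorname{poly}(n)\le\gamma<1$. Draw a level vector $u$ and put $\theta_j=\|P_{*j}\|_2/\sqrt{u_j}$. One pass and $\widetilde O(S/\gamma)$ bits give scores $\psi_j$ such that, with probability at least $0.98$,
$$\theta_j/10-\sqrt{\gamma F}\le\psi_j\le10\theta_j+\sqrt{\gamma F}\qquad\text{for all }j.$$

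*Proof.* Draw $\nu=\Theta(\log n)$ further independent level vectors $v^1,\dots,v^\nu$. For each $q,\ell,\ell'$, keep a CountSketch of $E$ restricted to
$$\Omega=\Omega_\ell(v^q)\times\Omega_{\ell'}(u).$$
This is possible because $E$ is a known affine function of $A$. Let $\lambda=300\nu(\Lambda+1)^2$, and use $K=\lceil C\lambda S\Lambda^2/\gamma\rceil$ for a large constant $C$. Estimate $P_{ij}$ by clipping $1+\widehat E_{ij}$ to $[1,W]$ and taking the logarithm.

Each entry lies in $\Omega$ with probability $\rho=2^{-\ell-\ell'}$. By Markov's inequality and Lemma C.1, with probability $0.99$ all of the sets $\Omega$ satisfy
$$|\operatorname{supp}E^0_\Omega|\le\lambda\rho(S+3F),\qquad\|E^1_\Omega\|_1\le6\lambda\rho S\sqrt{\Lambda F},\qquad\|E^2_\Omega\|_F^2\le16\lambda\rho SF.$$

We claim that every estimate from $\Omega$ has error at most $\sqrt{\gamma\rho F}$. If $\gamma\rho F\ge\Lambda^2$, this follows from clipping. Otherwise $E^0_\Omega$ has at most $\lambda(S+3\Lambda^2/\gamma)\le K$ nonzero entries, and (2) bounds the error by
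$$\frac{6\lambda\rho S\sqrt{\Lambda F}}K+4\sqrt{\frac{\lambda\rho SF}K}\le\tfrac12\sqrt{\gamma\rho F}.$$
The remaining half covers rounding. A ratio $R_{ij}>1$ is at least $1+N^{-2}$, so $\gamma\rho F\ge1/\operatorname{poly}(n)$. It therefore suffices to round the update weights $N/(N_iN_j)$ to $O(\log n)$ bits.

Let $\widehat P^q_{ij}$ be the estimate from the sketch with $2^{-\ell}=v_i^q$ and $2^{-\ell'}=u_j$. Define
$$\psi_j=\operatorname*{median}_q\ \max_i\frac{\widehat P^q_{ij}}{\sqrt{v_i^qu_j}}.$$
Replacing the estimates by the true entries changes $\psi_j$ by at most $\sqrt{\gamma F}$. By Lemma A.1(ii) and a Chernoff bound, the resulting median lies in $[\theta_j/10,10\theta_j]$ for all $j$ with high probability. ∎

*Proof of Theorem 5.2(a).* The first pass computes the word counts. The second runs two independent copies of Lemma C.2.

The first copy uses $\gamma=10^{-6}$. By Lemma A.1(ii), with probability at least $0.96$ its largest score lies in $[0.009\sqrt F,101\sqrt F]$. Squaring and rescaling gives $\widehat F\in[F/C_2,F]$ for an absolute constant $C_2$. Condition on this estimate, take $t$ from Lemma A.2, and put $\tau=\widehat F/t$.

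The second copy uses $\gamma=1/(3600C_2t)$, so that $\sqrt{\gamma F}\le\sqrt\tau/60$. From now on $u,\theta,\psi$ refer to this copy. Define $\pi_j$ by rounding $\min\{1,\|P_{*j}\|_2^2/\tau\}$ up to a value in $\{1,\frac12,\dots,2^{-\Lambda}\}$. The sample $\{j:u_j\le\pi_j\}$ satisfies the hypothesis of Lemma A.2.

In the third pass, store every column $j$ with $u_j=2^{-\Lambda}$ or $\psi_j\ge\sqrt\tau/20$. This list contains the sample. Indeed, a sampled column with $u_j>2^{-\Lambda}$ has $\theta_j^2\ge\tau/2$, and therefore
$$\psi_j\ge\sqrt\tau/15-\sqrt\tau/60=\sqrt\tau/20.$$

The list is also short. A listed column has $u_j=2^{-\Lambda}$ or $\theta_j\ge\sqrt\tau/300$. The expected number of columns with one of these properties is at most $1+300^2F/\tau=O(t)$. With probability $0.99$ there are $O(t)$ of them, and we abort if the list is longer.

After the third pass we know $P_{*j}$, and hence $\pi_j$, for every listed column. We form $Y$ and apply Lemma A.2. The total failure probability is at most $0.09$, and by (4) the space is $\widetilde O(St+nt)=\widetilde O(Sk/\epsilon^2)$. ∎

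### C.3 Multi-pass lower bounds

We use the following theorem [KS92, R92]. Deciding with probability $2/3$ whether two subsets of $[m]$ intersect takes $\Omega(m)$ bits of communication, even when they share at most one element.

**Lemma C.3.** Let $G$ be a graph on $[n]$ with $m$ edges and maximum degree $d$, where $kd\log n=o(m)$. Suppose Alice and Bob separately turn subgraphs $G_A,G_B\subseteq G$ into the two parts of a stream. Suppose that whenever $G_A\cap G_B$ is a single edge, every correct output $L$ has $\|L^\top e_i\|_2^2\ge0.99$ for an endpoint $i$ of that edge. Then $p$ passes require $\Omega(m/p)$ bits.

*Proof.* The players simulate an $s$-bit algorithm with at most $2ps$ bits of communication, and Bob obtains $L$. At most $2k$ vertices satisfy $\|L^\top e_i\|_2^2\ge0.99$. Bob sends his edges at these vertices, using $O(kd\log n)$ bits. Alice reports an intersection if she holds one of them. This solves disjointness, so $2ps+o(m)=\Omega(m)$. ∎

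*Proof of Theorem 5.2(b).* Let $b$ attain the maximum defining $S$. Then
$$b\ge\sqrt S,\qquad w_b\le\sqrt b\,\|w\|_2/S.$$
Let $m=\lfloor cS\rfloor$ for a small constant $c>0$. Take a complete bipartite graph on two disjoint sets of $\lfloor b/2\rfloor$ words in $[b]$. List its edges one perfect matching at a time, and let $G$ consist of the first $m$ edges. Its maximum degree satisfies $d\le1+3m/b$. By (4) and $k\le n^{1/3}$, we have $kd\log n=o(m)$.

**Projection changes little.** Let $\Pi=\mathrm{Id}-ww^\top/\|w\|_2^2$. Suppose $Z$ is symmetric and $|Z_{ij}|\le G_{ij}$ for all $i,j$. Using $b\le n\le2S$,
$$\|Zw\|_2^2\le2md\,w_b^2\le\frac{2mb+6m^2}{S^2}\|w\|_2^2\le10c\|w\|_2^2.$$
Since $Z-\Pi Z\Pi=Z(\mathrm{Id}-\Pi)+(\mathrm{Id}-\Pi)Z\Pi$, it follows that
$$\|Z-\Pi Z\Pi\|_F\le2\sqrt{10c}=:\delta.\tag{5}$$
Choose $c$ so that $\delta\le10^{-4}$.

**The streams.** Alice forms
$$R^A=\tfrac12\mathbf1\mathbf1^\top+\tfrac14\Pi(2G_A-G)\Pi,$$
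and Bob forms $R^B$ from $G_B$ in the same way. Both matrices are symmetric, and both are nonnegative by (5). They satisfy $R^Aw=R^Bw=\frac W2\mathbf1$.

With $\Gamma=4\|w\|_2^4$, the numbers $\Gamma w_iw_jR^A_{ij}$ and $\Gamma w_iw_jR^B_{ij}$ are integers, and the players insert these counts. By (3), the stream has profile $w$, $N\le4W^6$, and
$$R=\mathbf1\mathbf1^\top+\tfrac12\Pi(G_A+G_B-G)\Pi.$$

**The output.** The matrix $G_A+G_B-G$ has entries in $\{-1,0,1\}$, and it equals 1 exactly on the common edges. Suppose $\{i,j\}$ is the only common edge. The function $\ln\max\{1,x\}$ is 1-Lipschitz, so (5) gives
$$\big\|P-\ln\tfrac32\,(e_ie_j^\top+e_je_i^\top)\big\|_F\le\delta/2.$$
For small $c_0$, Lemma A.3 applies with $\sigma=\ln\frac32$. Lemma C.3 then gives $\Omega(S/p)$. ∎

*Proof of Theorem 5.3.* Let $b=\lfloor n/(20\kappa)\rfloor$, and let $G$ be the complete graph on $[b]$. These words have total weight at most $bW/n$. For a subgraph $Z$ of $G$, put $z=Zw/W$ and
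$$T(Z)=Z-z\mathbf1^\top-\mathbf1z^\top+\frac{w^\top z}{W}\mathbf1\mathbf1^\top.$$
Then $T(Z)w=0$. The entries of $z$ lie in $[0,b/n]$, so every entry of $T(Z)-Z$ has magnitude at most $2b/n\le1/(10\kappa)$.

Let $\beta=\frac23(\kappa-1)$. Alice uses the nonnegative matrix $R^A=\frac12\mathbf1\mathbf1^\top+\beta T(G_A)$, and Bob defines $R^B$ likewise. They insert counts as in the previous proof, with $\Gamma=6W^2$, so that $R=R^A+R^B$.

Outside the common edges, $R_{ij}\le1+1.1\beta<\kappa$. On a common edge, $R_{ij}\ge1+1.9\beta>\kappa$. A unique common edge therefore gives $P^\kappa=\sigma(e_ie_j^\top+e_je_i^\top)$ for some $\sigma>0$. Apply Lemmas A.3 and C.3 with $m=\Theta(n^2)$ and $d\le n$. ∎

### C.4 One-pass lower bound

*Proof of Theorem 5.2(c).* Put $a=2\lfloor n/8\rfloor$, $b=\Lambda^2$ and $g=\lfloor n/(4b)\rfloor$. Among the $\lfloor n/2\rfloor$ rarest words, choose disjoint sets $I,J_1,\dots,J_g$ with $|I|=a$ and $|J_q|=b$. Their total weight is at most $W/2$.

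Alice holds codewords $x_1,\dots,x_g$ supported on $I$, and inserts $2w_iw_jx_q(i)$ at each pair in $I\times J_q$. Bob holds $q^*$, and inserts $2w_iw_j$ at each pair in $I\times J_{q^*}$. Each player contributes at most $Ww_i$ to row $i$, and raises this contribution to exactly $Ww_i$ using the diagonal.

By (3) with $\Gamma=2$, we have $R_{ij}=x_q(i)+\mathbf1[q=q^*]$ on $I\times J_q$. Writing $x=x_{q^*}$ and $y=\mathbf1_{J_{q^*}}$, we obtain
$$P=\ln2\,(xy^\top+yx^\top)+D,$$
where $D$ is diagonal with entries at most $\Lambda$. The planted pair has $\sigma^2=(\ln2)^2ab/2=\Theta(n\Lambda^2)$. Thus $\|P\|_F^2=O(\sigma^2)$ and $\|[D]_k\|_F\le\sqrt k\Lambda=o(\sigma)$. For small $c_0$, Lemmas A.3 and A.4 give a lower bound of $\Omega(gn)=\Omega(n^2/\Lambda^2)$ bits. ∎
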